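# The Square-Root Iteration Exponent for Linear Programming Is Unconditionally Optimal Among Symmetric Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** - Interior point methods for linear programs with $n$ variables gain a digit of accuracy every $O(\sqrt n)$ iterations. We prove, with no complexity-theoretic hypothesis, that no *symmetric* algorithm lowers the exponent $1/2$. A symmetric algorithm is a deterministic algorithm composed of operations that ignore the numbering of the rows and columns. It may invert matrices, apply arbitrary functions to their entries, and search exactly over computed subspaces. It need not follow any path. For every $\delta>0$ and all large $n$, we give two programs with a $0,\pm1$ matrix, integer data at most $10n^2$, and well-centered starting points. Their optimal values are $0$ and at least $1$, yet no symmetric algorithm of fixed order distinguishes them in $n^{1/2-\delta}$ rounds. This persists for arrays with $n^{\gamma}$ indices, where $\gamma=\gamma(\delta)>0$. The primal-dual algorithm of Monteiro and Adler is symmetric and distinguishes the programs in $O(\sqrt n\log^2 n)$ rounds.

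**Key Words** - Interior-point methods, Linear programming, Iteration lower bounds, Symmetric computation, Linear hashing.

## 1. Introduction

We study the pair of linear programs

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\},$$

where $A\in\mathbb R^{m\times n}$. Renegar [19] showed that $O(\sqrt n)$ iterations per digit suffice. Monteiro and Adler [17] obtained this rate for a primal-dual method whose scaling matrix is only partially updated. The arithmetic cost has since been reduced by fast matrix multiplication [7], and $n$ has been replaced by the rank in the iteration bound [16]. When $m$ and $n$ are comparable, however, the exponent $1/2$ has not moved.

The lower bounds known to us are of three kinds.

- *Geometric bounds* prescribe the form of the steps or a path to be followed. Todd and Ye [22] obtain order $n^{1/3}$ for long-step methods. Deza, Nematollahi and Terlaky [10] obtain $\sqrt n$, up to logarithms, for following the central path. The exponential bounds of [1, 2] concern path following on data of enormous magnitude.
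- *Oracle bounds* [5, 18] hide the data from the algorithm.
- *P-completeness results* [11, 15] apply to explicit data, but give lower bounds only under unproved hypotheses.

This paper uses a different feature of interior point methods: their operations do not depend on how the variables and constraints are numbered. We show that this feature alone forces the exponent $1/2$. The algorithm sees all of the data and may move anywhere. The bound concerns the factor that multiplies the number of digits. It does not cover algorithms that break ties by index or sample indices at random.

The model is that of counting logic and the Weisfeiler–Leman algorithm, in a form close to the tensor language of Geerts and Reutter [12]. Anderson, Dawar and Holm [3] showed that linear programs can be solved symmetrically in polynomial time. Our indistinguishability argument follows Cai, Fürer and Immerman [6] and Hella [13]. Round lower bounds from layered systems go back to Immerman [14] and, for parity equations, Berkholz and Nordström [4].

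Those results do not by themselves bear on the factor $\sqrt n$. In the usual linear encoding of a computation of length $T$, an error can double at each step. Then $T$ rounds are forced only when about $T$ digits are requested. Our main task is to encode $T$ steps symmetrically with $O(\log T)$ digits and only about $T^2$ variables. We use local distributions in the manner of Sherali and Adams [21]. Robust encodings by local distributions, of quasi-polynomial size, appear in Kalai, Raz and Regev [15]. Our size bound comes from a hash family whose nearly optimal collision bound has a local proof, and from spreading its keys over time.

Section 2 defines symmetric algorithms. Section 3 constructs the programs, and section 4 proves the lower bound. Section 5 supplies the hash functions and section 6 the starting point. Section 7 discusses the scope of the result and extends it to quadratic programming.

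## 2. Theoretical Background

Assume that $A$ has full row rank. Let $e$ be the vector of ones, and write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$. An algorithm receives $A,b,c$, a number $\mu^0>0$, and a strictly feasible point $(x^0,y^0,z^0)$ with

$$\|X^0Z^0e-\mu^0e\|\le0.1\,\mu^0. \tag{2.1}$$

Let $\mathcal I$ be the disjoint union of the row set and the column set. An *array of order $j$* is a function on $\mathcal I^j$ with values in any set. A *scalar* is an array of order $0$. The *input arrays* are the data above, padded with zeros, together with the indicator of the rows and the indicator of equality of two indices. They have depth $0$.

**Definition 2.1:** A *symmetric algorithm* is a finite sequence of arrays, each an input array or obtained from earlier ones by one of two rules.

(i) *Entrywise operation:* $f(i_1,\dots,i_j)=F(g_1(\cdot),\dots,g_r(\cdot))$. Here $F$ is an arbitrary function, and each $g_l$ is evaluated at a specified tuple drawn from $i_1,\dots,i_j$. The depth of $f$ is the largest depth of the $g_l$.

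(ii) *Aggregation:* $f(i_1,\dots,i_j)$ is the multiset of the values $g(i_1,\dots,i_j,i)$, $i\in\mathcal I$. The depth of $f$ is one more than that of $g$.

The *order* and *depth* (number of rounds) of the algorithm are the largest order and depth of its arrays.

The sequence may be arbitrarily long and may depend on $m$ and $n$. The functions $F$ need not be continuous or computable. A branch or stopping test is an entrywise selection governed by a scalar.

**Proposition 2.2:** *The following operations can be carried out with order at most $3$.*

(a) *With added depth $1$: any map from tuples of vectors to vectors or scalars that commutes with permutations of the coordinates.*

(b) *With added depth $1$: matrix multiplication.*

(c) *With added depth $O(\log n)$: characteristic polynomials, arbitrary spectral functions of symmetric matrices, and Moore–Penrose inverses.*

*Proof:* In (a), the $i$-th output is determined by the $i$-th tuple of input entries and the multiset of all such tuples. For (b), aggregate $M_{il}M'_{lj}$ over $l$ and add.

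For (c) we use Le Verrier's method, as in [8, 9]. Repeated doubling gives the powers of $M$ up to $|\mathcal I|$, and their traces, in depth $O(\log n)$. The traces determine the spectrum. For symmetric $M$, the matrix $f(M)$ is a polynomial in $M$ of degree less than $|\mathcal I|$, with coefficients determined by the spectrum. Finally, $M^+=f(M^TM)M^T$, where $f(t)=1/t$ for $t\neq0$ and $f(0)=0$. ∎

Thus linear systems, weighted projections and leverage scores are available, and with them Newton, predictor and corrector directions. Only the result of an operation matters, so an implementation may use any pivot order. Part (a) includes ratio tests and the gradient of any permutation-invariant barrier on the orthant. It also includes exact optimization of such a barrier, or of the objective, over a span of computed directions.

**Proposition 2.3** ([17], Proposition 4.3 of the report): *From a point satisfying (2.1), the Monteiro–Adler algorithm reaches a feasible pair with duality gap at most $\varepsilon$ within $\lceil10\sqrt n\log(1.1\,n\mu^0/\varepsilon)\rceil$ iterations.*

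The partial updating test of that algorithm is entrywise, and its direction requires a constant number of operations from Proposition 2.2. It is therefore symmetric of order $3$, with depth $O(\log n)$ per iteration.

## 3. The Linear Programs

Fix an integer $p\ge24$, and let $q$ be the least power of two with $q\ge(8p)^p$. For an integer $h\ge1$, put

$$w=2^h,\qquad B=q^{ph},\qquad T=B^p,\qquad D=(p+32)\log_2B. \tag{3.1}$$

Then $16w\le B^{1/p}$ and $w^3<B$. For $u\in\mathbb F_2^w$, let $u^l$ be its $l$-th bit and $|u|$ its number of ones. In real expressions, bits are read as $0$ or $1$. We write $[\,\cdot\,]$ for an indicator.

### 3.1. Probes

A *probe* is a linear map from $\mathbb F_2^w$ to some $\mathbb F_2^d$. Its $d$ components are its *atoms*. Given a family of probes, write $f\preceq_jg$ if $g-f$ is a sum of nonnegative real functions, each determined by the values of at most $j$ probes. This relation is transitive and additive. Moreover, $f\preceq_jg$ and $0\preceq_i f'$ imply $ff'\preceq_{i+j}gf'$.

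The following result is proved in section 5.

**Proposition 3.1:** *Let $s\ge ph$ and $M=q^s$. There is a family of at most $wM$ probes, each with at most $\log_2M$ atoms, containing the coordinates and probes $H_1,\dots,H_M$ with the following properties. If $a(u)=M^{-1}\sum_i[H_iu=0]$, then*

(a) $u^l\,a(u)\preceq_3M^{-1+3/p}\,u^l$ *for every $l$;*

(b) $[H_iu\ne0]\preceq_2|u|$ *for every $i$.*

We use the union of the families for $M=B$ and $M=B^8$. From now until section 5, $H_1,\dots,H_B$ belong to the first family and $a$ to the second. Since $p\ge24$,

$$[H_iu\neq0]\preceq_2|u|,\qquad \sum_{i=1}^B[H_iu=0]\,|u|\preceq_3B^{3/p}|u|, \tag{3.2}$$

$$1-a\preceq_2|u|,\qquad a\,|u|\preceq_3B^{-7}|u|,\qquad u^l\preceq_32(1-a). \tag{3.3}$$

The last relation follows from (a) and the identity

$$2(1-a)-u^l=2(1-a)(1-u^l)+2(u^l/2-u^la).$$

Note also that $0\preceq_1a\preceq_11$.

### 3.2. Two systems of parity equations

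Call a linear map of $\mathbb F_2^w$ *elementary* if it is the identity or adds one coordinate to another. Let $G_1,\dots,G_T$ be elementary maps, to be chosen in Lemma 4.6. For $\beta\in\{0,1\}$, define the system

$$(S_\beta)\qquad u_0=0,\qquad u_t=G_tu_{t-1}\quad(1\le t\le T),\qquad u_T^1=\beta .$$

It consists of $(T+1)w+1\le2^D$ scalar equations, each in at most three bits. Let $v_t$ count the violated equations of step $t$. The total number of violations is

$$V_\beta=|u_0|+\sum_{t=1}^Tv_t+[u_T^1\ne\beta].$$

These are functions on $\Omega=(\mathbb F_2^w)^{T+1}\times\mathbb F_2^D$, whose last factor serves only for padding. A probe applied to $u_t$, and each of its atoms, is said to have *time* $t$.

### 3.3. Windows

An *interval of level $\ell$*, for $0\le\ell\le p$, is $I=[t,t+B^\ell]\subseteq[0,T]$ with $t$ divisible by $B^\ell$. For $\ell\ge1$, its *marked times* are $t_j=t+jB^{\ell-1}$, $0\le j\le B$, and its *children* are $I_j=[t_{j-1},t_j]$. For $\ell=0$, its marked times are its two endpoints.

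Each interval has a *label*, which is a list of at most $p$ probes. The label of $[0,T]$ is empty. The label of the child $I_j$ is the label of $I$ followed by $H_ju_t$. Thus all children hash the initial state of their parent, each with a different key. Let $\chi_I$ be the indicator that every probe in the label of $I$ vanishes.

For each interval $I$ and each choice of four probes at its marked times, repetitions allowed, form a *window*. Its atoms are those of the four probes and of the label of $I$, so there are at most $D$ of them. We identify the window with the space $W$ of linear forms on $\Omega$ spanned by these atoms and enough padding coordinates to make $\dim W=D$. Its *cells* are the $2^D$ cosets of $W^\perp$. Windows arising from different choices are kept distinct.

There are at most $2T$ intervals, each with at most $(B+1)2wB^8\le B^{10}$ probes at marked times. Hence the total number $n_0$ of cells satisfies

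$$n_0\le2T\cdot B^{40}\cdot2^D=2B^{2p+72}. \tag{3.4}$$

### 3.4. Constraints and costs

Let $\mathcal F$ be the union of the windows. For each $\varphi\in\mathcal F$, fix a window $W(\varphi)$ containing it. Introduce a variable $x_{W,\sigma}\ge0$ for each cell $\sigma$ of each window $W$. For every $\varphi\in W$ with $W\ne W(\varphi)$, and every $\nu\in\mathbb F_2$, impose

$$\sum_{\sigma:\,\varphi(\sigma)=\nu}x_{W,\sigma}-\sum_{\sigma:\,\varphi(\sigma)=\nu}x_{W(\varphi),\sigma}+r^+_{W,\varphi,\nu}-r^-_{W,\varphi,\nu}=0, \tag{3.5}$$

where $r^\pm\ge0$ are new variables. Impose also

$$\sum_{W,\sigma}x_{W,\sigma}=n_0. \tag{3.6}$$

There are at most $5n_0\le B^{2p+73}$ variables. Given any $n\ge B^{2p+73}$, add variables with zero columns until there are exactly $n$.

In the program $(P_\beta)$, the cost of $x_{W,\sigma}$ is the number of equations $\varphi=\nu$ of $(S_\beta)$ with $W(\varphi)=W$ and $\varphi(\sigma)\ne\nu$. The form of every equation does lie in a window of level $0$. These costs are at most $2^D\le n$. Every other variable has cost $10n^2$.

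## 4. Lower Bound Results

We state the main theorem and its consequences first. Its proof closes the section.

**Theorem 4.1:** *For every $\delta>0$ there is $\gamma>0$ such that, for all sufficiently large $n$, there are programs $(P_0)$ and $(P_1)$ in $n$ variables with the following properties.*

(a) *They share a matrix $A\in\{0,\pm1\}^{m\times n}$ of full row rank and a right-hand side $b$. All entries of $b$ and of the cost vectors are integers in $[0,10n^2]$.*

(b) *Each has a strictly feasible starting point satisfying (2.1), with $x^0=e$ and $\mu^0=10n^2$.*

(c) *The optimal value of $(P_0)$ is $0$, and that of $(P_1)$ is at least $1$.*

(d) *Every scalar computed by a symmetric algorithm of order at most $n^\gamma$ and depth at most $n^{1/2-\delta}$ has the same value on both inputs.*

**Corollary 4.2:** *Suppose that a symmetric algorithm of order at most $n^\gamma$ returns, on both programs, a feasible $x$ whose cost exceeds the optimum by less than $1$. Then its depth exceeds $n^{1/2-\delta}-1$.*

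*Proof:* One more aggregation computes $c^Tx$. This is less than $1$ on $(P_0)$ and at least $1$ on $(P_1)$. ∎

**Corollary 4.3:** *Fix $\alpha<1/2$ and $C>0$. Consider algorithms whose iterations consist of entrywise operations and $n^{o(1)}$ operations from Proposition 2.2. No such algorithm always reaches a feasible pair with gap at most $\varepsilon$, from a point satisfying (2.1), in $O(n^\alpha\log^C(n\mu^0/\varepsilon))$ iterations.*

*Proof:* Take $\delta<1/2-\alpha$ and $\varepsilon=1/2$. On the programs of Theorem 4.1, the algorithm would have fixed order and depth $n^{\alpha+o(1)}$. This contradicts Corollary 4.2. ∎

By Proposition 2.3, the exponent $\alpha=1/2$ is attained.

We turn to the proof of (c). Let $\mathcal V$ be the real span of the indicators of all cells. The characters $(-1)^\varphi$, $\varphi\in\mathcal F$, form a basis of $\mathcal V$. Call a linear functional $E$ on $\mathcal V$ *positive* if it is nonnegative on every cell indicator. Let $f,g$ be linear combinations of functions of at most four probes at marked times of $I$. The definition of the windows gives, for positive $E$,

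$$f\preceq_4g\quad\Longrightarrow\quad E[\chi_If]\le E[\chi_Ig], \tag{4.1}$$

where $\preceq_4$ refers to probes at those times.

For $I=[t,t']$, define the nonnegative numbers

$$\lambda(I)=E\big[\chi_I\,a(u_t)(1-a(u_{t'}))\big],\qquad R(I)=E\big[\chi_I|u_t|\big],\qquad N(I)=\sum_{t<\tau\le t'}E[v_\tau].$$

Informally, $R(I)$ measures the error entering $I$ with a zero label, and $\lambda(I)$ measures the error created inside $I$.

**Proposition 4.4:** *If $E$ is positive and $I$ has level $\ell$, then*

$$\lambda(I)\le\eta_\ell R(I)+2^\ell N(I),\qquad\text{where }\eta_\ell=4B^{-6+4\ell/p}.$$

*Proof:* Let $\ell=0$. Each bit of $u_{t+1}$ is at most the sum of its input bits plus the indicator that its equation is violated. Therefore $|u_{t+1}|\preceq_32|u_t|+v_{t+1}$. By (3.3),

$$a(u_t)(1-a(u_{t+1}))\preceq_4a(u_t)\,(2|u_t|+v_{t+1})\preceq_42B^{-7}|u_t|+v_{t+1}.$$

The claim follows from (4.1) and $E[(1-\chi_I)v_{t+1}]\ge0$.

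Now let $\ell\ge1$. Abbreviate

$$a_j=a(u_{t_j}),\qquad s_j=|u_{t_j}|,\qquad \alpha_j=[H_ju_t=0],\qquad g_j=a_{j-1}(1-a_j).$$

Then $\chi_{I_j}=\chi_I\alpha_j$, so $\lambda(I_j)=E[\chi_I\alpha_jg_j]$ and $R(I_j)=E[\chi_I\alpha_js_{j-1}]$. Relations (3.2) and (3.3) give

$$a_0(1-a_0)\preceq_3B^{-7}s_0,\qquad a_0(1-\alpha_j)\preceq_3B^{-7}s_0. \tag{4.2}$$

We also have

$$a_0(a_{j-1}-a_j)\preceq_3a_0g_j\preceq_4\alpha_jg_j+a_0(1-\alpha_j). \tag{4.3}$$

Indeed, the first difference is $a_0a_j(1-a_{j-1})$. The second is $\alpha_jg_j(1-a_0)+a_0(1-\alpha_j)(1-g_j)$, and $0\preceq_2g_j\preceq_21$.

Telescoping (4.3) and using (4.2), we obtain, for $0\le j\le B$,

$$E[\chi_Ia_0(1-a_j)]\le\psi:=\sum_{i=1}^B\lambda(I_i)+2B^{-6}R(I). \tag{4.4}$$

In particular, $\lambda(I)\le\psi$.

Next we bound the error entering the children. We have

$$\alpha_js_{j-1}\preceq_3w\alpha_j(1-a_0)+a_0s_{j-1}\preceq_4w\alpha_js_0+2w\,a_0(1-a_{j-1}).$$

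The first difference is $\alpha_j(1-a_0)(w-s_{j-1})+(1-\alpha_j)a_0s_{j-1}$, and the second relation follows from (3.3). Summing over $j$ and applying (3.2) and (4.4) yields

$$\sum_{j=1}^BR(I_j)\le wB^{3/p}R(I)+2wB\psi .$$

The induction hypothesis now gives

$$\psi\le\eta_{\ell-1}\big(wB^{3/p}R(I)+2wB\psi\big)+2^{\ell-1}N(I)+2B^{-6}R(I).$$

Since $2wB\eta_{\ell-1}\le8w/B\le1/2$, it follows that

$$\psi\le\big(2wB^{3/p}\eta_{\ell-1}+4B^{-6}\big)R(I)+2^\ell N(I).$$

The coefficient of $R(I)$ is at most $3wB^{3/p}\eta_{\ell-1}\le\eta_\ell$. ∎

**Lemma 4.5:** *For any elementary maps $G_t$, the optimal value of $(P_0)$ is $0$ and that of $(P_1)$ is at least $1$.*

*Proof:* Set $x_{W,\sigma}=2^D[0\in\sigma]$ and all other variables to zero. This point is feasible and has cost zero in $(P_0)$. All costs are nonnegative, so it is optimal.

Let $E$ be positive. We have $1-a(u_T)\preceq_2(1-a(u_0))+a(u_0)(1-a(u_T))$. Hence (3.3) and Proposition 4.4 give

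$$E[u_T^1]\le2E[|u_0|]+2\lambda([0,T])\le2^{p+1}\big(E[|u_0|]+N([0,T])\big).$$

Adding $E[1-u_T^1]\ge0$ to both sides, we obtain

$$E[1]\le2^{p+1}E[V_1]. \tag{4.5}$$

Suppose that $(P_1)$ has a feasible point of cost less than $1$. Then every $r^\pm$ is at most $\epsilon=1/(10n^2)$. For $\varphi\in W$, put

$$\hat x_W(\varphi)=\sum_\sigma(-1)^{\varphi(\sigma)}x_{W,\sigma},\qquad \hat x(\varphi)=\hat x_{W(\varphi)}(\varphi).$$

By (3.5), $|\hat x_W(\varphi)-\hat x(\varphi)|\le2\epsilon$. Define

$$E[(-1)^\varphi]=\hat x(\varphi)\quad(\varphi\ne0),\qquad E[1]=\hat x(0)+2^{D+1}\epsilon .$$

The indicator of a cell $\sigma$ of $W$ is $2^{-D}\sum_{\varphi\in W}(-1)^{\varphi(\sigma)}(-1)^\varphi$. Its image under $E$ is at least $x_{W,\sigma}-2\epsilon+2\epsilon\ge0$, so $E$ is positive.

By (3.6), the average of $\hat x_W(0)$ over the windows is $2^D$. Therefore $E[1]\ge2^D$.

For an equation $\varphi=\nu$, the indicator of violation is $(1-(-1)^\nu(-1)^\varphi)/2$. Its image under $E$ exceeds that equation's contribution to the cost by at most $(2^D+1)\epsilon$. Summing over at most $n$ equations gives $E[V_1]\le2$. Now (4.5) implies $2^D\le2^{p+2}$, contrary to (3.1). ∎

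We next prove (d). Put

$$k=\lfloor\sqrt w\rfloor,\qquad K=kD+1,\qquad J=T/w^2,\qquad \tau_j=jw^2 .$$

*Stage* $j$, for $1\le j\le J$, runs from time $\tau_{j-1}$ to time $\tau_j$. An atom of time $t$ is *left* of the stage if $t\le\tau_{j-1}$, *right* of it if $t\ge\tau_j$, and *inside* it otherwise. A *trajectory* is a sequence $\xi=(\xi_0,\dots,\xi_T)$ with $\xi_t=G_t\xi_{t-1}$ for all $t$.

**Lemma 4.6:** *For fixed $p$ and large $h$, the maps $G_t$ can be chosen with the following property. Take a stage, at most $K$ atoms left of it, at most $K$ atoms right of it, and a trajectory $\xi$. Then some trajectory $\xi'$ vanishes on those left atoms and agrees with $\xi$ on those right atoms.*

*Proof:* Choose independent uniform matrices $U_1,\dots,U_J\in GL_w(\mathbb F_2)$. By Gaussian elimination, write each $U_j$ as a product of $w^2$ elementary maps. Use these as the steps of stage $j$.

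Fix $j$ and condition on all the matrices except $U_j$. On trajectories, a sum of left atoms is a fixed linear form $\phi(\xi_{\tau_{j-1}})$. A sum of right atoms is $\phi'(U_j\xi_{\tau_{j-1}})$, for a fixed form $\phi'$. The probability that these two forms are equal and nonzero is at most $1/(2^w-1)$.

For large $h$ there are fewer than $B^{p+9}$ atoms. The probability of any such equality, over all stages and all sums of at most $K$ atoms on each side, is therefore at most

$$J\,B^{2(p+9)K}/(2^w-1).$$

This is less than $1$ for large $h$, because $K\log B=O(\sqrt w\log^2w)$.

Fix matrices for which no equality occurs. The spans of the given left and right atoms, as forms on trajectories, then intersect trivially. Their values can thus be prescribed independently. ∎

The group $\Omega$ acts on $\mathcal I$. An element $d$ sends the column $(W,\sigma)$ to $(W,\sigma+d)$. It sends the row $(W,\varphi,\nu)$ to $(W,\varphi,\nu+\varphi(d))$ and moves the columns $r^\pm$ with their row. It fixes the remaining indices. This action preserves $A$ and $b$.

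The *atoms of an index* are those of its window $W$; the remaining indices have none. The atoms are the same throughout an orbit. If $d,d'$ have zero padding coordinates and agree on the atoms of $i$, then $d\cdot i=d'\cdot i$.

For a trajectory $\xi$ with $\xi_T^1=1$, let $d(j,\xi)\in\Omega$ have zero padding coordinates and

$$d_t=0\quad(t\le\tau_{j-1}),\qquad d_t=\xi_t\quad(t>\tau_{j-1}).$$

This point satisfies every equation of $(S_1)$, except possibly those of step $\tau_{j-1}+1$. Let $f^\beta$ denote the value of an array $f$ on $(P_\beta)$, with the starting point of section 6.

**Lemma 4.7:** *Choose the $G_t$ as in Lemma 4.6. Let $f$ be an array of depth at most $\Delta$ in a symmetric algorithm of order at most $k$. Let $\mathbf i$ be a tuple of indices with no atom inside stage $j$, where $j>\Delta K$. Then, for every trajectory $\xi$ with $\xi_T^1=1$,*

$$f^0(\mathbf i)=f^1\big(d(j,\xi)\cdot\mathbf i\big).$$

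*Proof:* Write $d=d(j,\xi)$. We use induction on the definition of $f$.

All input arrays other than $c$ and $z^0$ are common to the two programs and invariant under $\Omega$. Consider the cost of a column $(W,\sigma)$. If $W$ contained the form of an equation of step $\tau_{j-1}+1$, it would have an atom of that time, which is inside stage $j$. Hence $d$ satisfies every equation of $(S_1)$ charged to $W$. Since $(S_0)$ is homogeneous, $c^1_{W,\sigma+d}=c^0_{W,\sigma}$. The other costs are constant. The claim for $z^0=c-A^Ty^0$ follows as well.

Entrywise operations preserve the assertion, since a tuple drawn from $\mathbf i$ has no new atoms.

Suppose that $f$ aggregates $g$. Apply Lemma 4.6 to the atoms of $\mathbf i$ and the additional right atom $u_T^1$. We obtain a trajectory $\xi'$ with $(\xi'_T)^1=1$. It vanishes on the left atoms of $\mathbf i$ and agrees with $\xi$ on the right ones. Consequently,

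$$d(j',\xi')\cdot\mathbf i=d\cdot\mathbf i\qquad\text{for every }j'\le j .$$

Let $O$ be an orbit in $\mathcal I$. Together, $\mathbf i$ and $O$ have at most $kD=K-1$ atoms. So one of the $K$ stages $j-K+1,\dots,j$, say $j'$, has none of them inside. Since $j'>(\Delta-1)K$, the induction hypothesis applies to $g$ with $d'=d(j',\xi')$. It gives

$$g^0(\mathbf i,i)=g^1(d\cdot\mathbf i,\ d'\cdot i)\qquad(i\in O).$$

The map $i\mapsto d'\cdot i$ permutes $O$. The two multisets therefore agree on each orbit, and hence on $\mathcal I$. ∎

*Proof of Theorem 4.1:* Choose $p\ge\max(24,19/\delta)$. Given a large $n$, take the largest $h$ with $B^{2p+73}\le n$. Increasing $h$ by one multiplies $B$ by the constant $q^p$, so $n\le B^{2p+74}$ for large $n$. Construct the programs with the maps of Lemma 4.6.

Each row (3.5) has its own column $r^+$, and row (3.6) is nonzero. Hence $A$ has full row rank, and (a) follows from the construction. Part (b) is verified in section 6, and (c) is Lemma 4.5.

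For large $h$ we have $K\le w$, so $B^{p-1}K<T/w^2=J$. Apply Lemma 4.7 to the empty tuple with $j=J$. A trajectory with $\xi_T^1=1$ exists because the $G_t$ are invertible. It follows that all scalars computed with order at most $k$ and depth at most $B^{p-1}$ agree on the two programs. Finally,

$$B^{p-1}\ge n^{(p-1)/(2p+74)}\ge n^{1/2-\delta},\qquad \sqrt w\ge n^\gamma\quad\text{for }\gamma=\frac1{2p(2p+74)\log_2q}.$$

This proves (d). ∎

## 5. A Good Choice for the Hash Functions

We now prove Proposition 3.1. A random linear family would have few collisions, but we need a proof of this that examines only three probes at a time. We hash along a binary tree, as in Wegman and Carter [23], but reuse one key at every level. The reuse is made possible by a linear tree code in the sense of Schulman [20].

**Lemma 5.1:** *There are matrices $\Gamma_1,\dots,\Gamma_s\in\mathbb F_q^{4p\times2}$ with the following property. For $1\le\ell\le s$ and $X_0,\dots,X_{\ell-1}\in\mathbb F_q^2$ with $X_0\ne0$, fewer than $\ell/p$ of the vectors*

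$$L_j=\sum_{i<j}\Gamma_{j-i}X_i,\qquad 1\le j\le\ell, \tag{5.1}$$

*are zero.*

*Proof:* Choose the matrices independently and uniformly. For a fixed input, $L_j$ is $\Gamma_jX_0$ plus terms involving earlier matrices. The $L_j$ are thus independent and uniform. At least $\ell/p$ of them vanish with probability at most $2^\ell q^{-4\ell}$. There are at most $q^{2\ell}$ inputs, and $\sum_{\ell\ge1}(2/q^2)^\ell<1$. ∎

*Proof of Proposition 3.1:* A *key* is $\kappa=(\kappa_1,\dots,\kappa_s)\in\mathbb F_q^s$, so there are $M$ keys. Take a complete binary tree of height $h$. For each key, assign to every node a vector with entries numbered $0,\dots,s$, as follows.

Leaf $l$ receives $(u^l,0,\dots,0)$. At an internal node, let $X_i\in\mathbb F_q^2$ be the pair of $i$-th entries of its children, and form $L_j$ by (5.1). Entry $0$ of the node is zero, and entry $j\ge1$ is

$$Y_j=\sum_{r=1}^{4p}L_{j,r}\,\kappa_j^{\,r-1}.$$

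By induction, entry $j$ of any node depends on the key only through $\kappa_1,\dots,\kappa_j$.

The probes are the coordinates of $u$ and the vectors $(Y_1,\dots,Y_s)$, for all internal nodes and keys. They are $\mathbb F_2$-linear, and there are $w+(w-1)M\le wM$ of them. Let $H_\kappa$ be the probe at the root.

A node can be nonzero only if one of its children is nonzero. Adding these inequalities over the tree proves (b).

For (a), define the *lead* of a sequence to be the position of its first nonzero entry, or $s+1$ if there is none. Put $\zeta=q^{1-2/p}$ and $\pi=4p/q$. The choice of $q$ gives

$$\zeta\pi^{1-1/p}\le\tfrac12,\qquad 2\zeta\le q. \tag{5.2}$$

Let $\langle\cdot\rangle$ denote the average over keys, and define $\Psi_v(u)=\langle\zeta^{\operatorname{lead}(v)}\rangle$ for each node $v$. We claim that

$$\Psi_v\preceq_2q\,\Psi_{v'}\qquad\text{whenever }v'\text{ is a child of }v. \tag{5.3}$$

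Let $o$ be the lead of $v$, and let $\iota$ be the lead of $(X_0,\dots,X_s)$. Put $\rho_t=1$ if $L_t=0$, and $\rho_t=\pi^{-1}[Y_t=0]$ otherwise. For $0\le i\le j\le s$, define

$$Z_{i,j}=[\iota=i]\prod_{t=i+1}^j\rho_t .$$

Fix $j>i$ and $\kappa_1,\dots,\kappa_{j-1}$. If $L_j\ne0$, fewer than $4p$ values of $\kappa_j$ give $Y_j=0$. Hence $Z_{i,j-1}$ minus the average of $Z_{i,j}$ over $\kappa_j$ is nonnegative. This difference depends on $u$ only through $X_0,\dots,X_{j-1}$. It is therefore determined by the two children's probes at any one key with the given prefix. Averaging over prefixes and telescoping gives

$$\langle Z_{i,j}\rangle\preceq_2\langle[\iota=i]\rangle. \tag{5.4}$$

If $\iota=i\le s$, then $i<o\le s+1$. Take $j=o-1$ and apply Lemma 5.1 to the sequence beginning at $X_i$. It shows that $Z_{i,j}\ge\pi^{-(1-1/p)(j-i)}$. By (5.2),

$$[\iota=i]\,\zeta^o\le\zeta^{i+1}\sum_{j=i}^s2^{-(j-i)}Z_{i,j}.$$

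For each key, this inequality involves only the two children. If $\iota=s+1$, then also $o=s+1$. Averaging over keys, applying (5.4) and summing over $i$, we obtain

$$\Psi_v\preceq_22\zeta\,\langle\zeta^\iota\rangle .$$

Since $\iota\le\operatorname{lead}(v')$ and $2\zeta\le q$, the claim (5.3) follows.

Apply (5.3) along the path from the root to leaf $l$:

$$\zeta^{s+1}a\preceq_1\Psi_{\rm root}\preceq_2q^h\,\Psi_l .$$

Multiply by $u^l$, and note that $u^l\Psi_l=u^l$. Since $h\le s/p$,

$$u^la\preceq_3q^h\zeta^{-s-1}u^l\preceq_1M^{-1+3/p}u^l .$$

This proves (a). ∎

## 6. The Starting Point

We verify part (b) of Theorem 4.1, using the normalizing row in the same way as [17]. Let $\mu^0=10n^2$ and $x^0=e$. All windows have $2^D$ cells, and a nonzero form in a window takes each value on half of them. The two sums in (3.5) are therefore equal, and $x^0$ is feasible.

Let $y^0$ be $-\mu^0$ on row (3.6) and zero elsewhere, and put $z^0=c-A^Ty^0$. Then $z^0_j=c_j+\mu^0$ on the cell variables, and $z^0_j=\mu^0$ on all others. Thus $z^0>0$ and

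$$\|X^0Z^0e-\mu^0e\|\le n\sqrt n\le0.1\,\mu^0 .$$

Both $x^0$ and $y^0$ are independent of $\beta$ and invariant under $\Omega$, as Lemma 4.7 requires. By Proposition 2.3, $O(\sqrt n\log n)$ iterations reduce the duality gap from this point to $1/2$.

## 7. Remarks and Extensions

(1) *Symmetric preprocessing of the constraints is free.* Theorem 4.1 remains true if we add input arrays, of order at most $n^\gamma$, that depend only on $(A,b)$ and are invariant under its automorphisms. The base case of Lemma 4.7 is unchanged. This allows exact circuit imbalances, for example, however hard they are to compute.

(2) *Some restriction on the algorithm is needed.* An unconditional polynomial depth bound for all parallel algorithms of polynomial size would separate P from NC. Our two programs can in fact be told apart by elimination modulo $2$. Such elimination, tie-breaking by index, and random sampling or sketching of coordinates all lie outside the theorem.

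(3) *The dependence on accuracy remains open.* Our programs ask for $O(\log n)$ digits. We do not show that the product $\sqrt n\log(1/\varepsilon)$ is necessary for much smaller $\varepsilon$. Nor do we give a lower bound in terms of the total input length $L$.

### 7.1. Extension to Convex Quadratic Programming

Monteiro and Adler also extend their method to convex quadratic objectives. The lower bound persists when the quadratic term is the identity. On the feasible set of $(P_\beta)$, minimize

$$n^2c^Tx+\tfrac12x^Tx .$$

For $\beta=0$, the point in Lemma 4.5 has value at most $n^2/2$. For $\beta=1$, every feasible point has value at least $n^2$.

The triple $(e,\ n^2y^0,\ n^2z^0+e)$ satisfies the dual equation $A^Ty+z=n^2c+x$. It satisfies (2.1) with parameter $10n^4$, because its deviation is at most $n^{7/2}+n^{1/2}\le n^4$. All these data are entrywise functions of the previous input arrays. Hence a symmetric algorithm of order at most $n^\gamma$ needs depth greater than $n^{1/2-\delta}$ to estimate both optimal values with error less than $n^2/4$.
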